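# The limit law of the distance between the Bernstein estimator and the empirical distribution function on a hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the uniform distance between the empirical distribution function of $n$ random vectors in $[0,1]^d$, $d\ge2$, and its Bernstein polynomial of degree $m$. The data are exponentially α-mixing and have a positive Lipschitz density. They also satisfy a condition on joint densities that allows overlapping lag vectors of a time series. For $n^{2/3}\le m\le n^{2-\varepsilon}$, the distance is asymptotic in probability to $n^{-1/2}m^{-1/4}(\log m)^{1/2}$ times the maximum of a sum of $d$ explicit standard deviations. If this maximum is unique and non-degenerate, and $m^{3/2}/(n\log n)\to\infty$, the distance has a Gumbel limit law. The centring contains the term $(r-1)\log\log\log m$, where $r$ is the number of standard deviations that tie for largest at the maximum. For $r\ge d-1$, which always holds in the bivariate case, all constants are found in closed form.

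*MSC:* primary 62G30; 60G70; 62G20

*Keywords:* Bernstein polynomial; Empirical distribution function; Gumbel distribution; Pickands constant; Strong mixing

## 1. Introduction

Let $\{\mathbf X_l\}$ be a strictly stationary sequence in $\Omega=[0,1]^d$, $d\ge2$, with distribution function $F$ and density $f$. Write $F_n$ for the empirical distribution function of $\mathbf X_1,\dots,\mathbf X_n$. Babu and Chaubey (2006) studied the smooth estimator

$$\tilde F_{n,m}(\mathbf x)=\sum_{\mathbf k\in\{0,\dots,m\}^d}F_n(\mathbf k/m)\prod_{j=1}^d b_{k_j}(m,x_j),\qquad b_k(m,x)=\binom mk x^k(1-x)^{m-k}.\tag{1.1}$$

It inherits the properties of $F_n$ to the extent that the supremum distance $\|\tilde F_{n,m}-F_n\|$ is small. For $d=2$, exponential mixing and $n^{2/3}\le m\le n^{1-\varepsilon}$, they bounded this distance by $O(n^{-1/2}m^{-1/4}(\log n)^{5/4})$ a.s. They suggested that only the logarithmic factor could be improved.

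For independent data, bounds with the exponent $3/4$ in place of $5/4$ were given by Babu et al. (2002) on the interval and by Ouimet (2021) on the simplex. Giné and Nickl (2009) proved an exponential inequality for the univariate kernel analogue. Exact first-order laws are known for related quantities, including the multivariate oscillation modulus (Stute, 1984; Einmahl and Ruymgaart, 1987) and the Bahadur–Kiefer remainder for copulas (Deheuvels, 2009).

Here we ask how $\|\tilde F_{n,m}-F_n\|$ is distributed. We know of no earlier limit law for such a distance when $d\ge2$. Gumbel laws for maximal deviations of density estimators are classical (Bickel and Rosenblatt, 1973; Stadtmüller, 1983), but they rest on the near independence of distant points, which fails here. The difference $\tilde F_{n,m}-F_n$ is a sum of $d$ fields, of which the $j$th oscillates rapidly in $x_j$ and is Brownian in the other coordinates. Correlation therefore persists along every coordinate hyperplane, and the maximum occurs where $d$ unusually high hyperplanes cross.

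Section 2 finds the exact size of the distance, and Section 3 finds its limit law. When several hyperplanes contribute equally, a triple logarithm appears. A similar effect occurs for the diameter of a normal sample (Matthews and Rukhin, 1993; Jammalamadaka and Janson, 2015), and we borrow from that work the idea of truncating before a Poisson approximation. When the contributions are unequal, a constant of Pickands type appears.

The motivation of Babu and Chaubey (2006) came from noisy dynamical systems, where successive observed vectors naturally share coordinates. Our assumptions allow this. Let $\alpha(l)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(\mathbf X_k,k\le0)$ and $B\in\sigma(\mathbf X_k,k\ge l)$.

**(A1)** $\alpha(l)$ decays exponentially, and $f$ is positive and Lipschitz on $\Omega$.

**(A2)** One of the following holds.

- (a) The pairs $(X_{0j},X_{lk})$, for $l\ge1$ and $1\le j,k\le d$, have uniformly bounded densities.
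- (b) $\mathbf X_l=(Y_{l+1},\dots,Y_{l+d})$ for a scalar series $\{Y_l\}$. The pairs $(Y_0,Y_l)$, $l\ge1$, have uniformly bounded densities, and $(Y_1,\dots,Y_{2d-1})$ has a positive Lipschitz density on $[0,1]^{2d-1}$.

Independent vectors with bounded density satisfy (a). Lag vectors of the stationary system $Y_{l+1}=\tau(Y_l)+\zeta_l \pmod 1$ satisfy (A1) and (b), provided that $\tau$ is Lipschitz and the i.i.d. noise has a positive Lipschitz density on the circle.

## 2. Exact order of $\|\tilde F_{n,m}-F_n\|$

Put $s(x)=\sqrt{x(1-x)}$, $\kappa=(\sqrt2-1)/\sqrt\pi$ and

$$\sigma_j(\mathbf x)=\big(\kappa\, s(x_j)\,\partial_jF(\mathbf x)\big)^{1/2},\qquad S=\sum_{j=1}^d\sigma_j,\qquad S^*=\max_\Omega S.\tag{2.1}$$

We also write

$$h=m^{-1/2},\qquad u=(\log m)^{1/2},\qquad D_{n,m}=n^{1/2}m^{1/4}\|\tilde F_{n,m}-F_n\|,$$

so that $h=e^{-u^2/2}$. The letters $c,C$ denote positive constants that may change from line to line.

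Every maximizer of $S$ is interior. Indeed, $S=0$ if some $x_k=0$. Otherwise, moving a coordinate $x_j=1$ to $1-t$ increases $\sigma_j$ by at least $ct^{1/4}$ and changes the other terms by $O(t)$.

**Theorem 2.1.** *Assume (A1) and (A2), and let $n^{2/3}\le m\le n^{2-\varepsilon}$ for some $\varepsilon>0$. Then $D_{n,m}/\sqrt{\log m}\to S^*$ in probability.*

The assumptions of this theorem remain in force throughout the paper. Its proof rests on four lemmas, which are used again in Section 3. The first applies the smooth maximum method of Chernozhukov et al. (2013); see Chang et al. (2024) for general results under dependence. A *test function* is a bounded function with three bounded derivatives.

**Lemma 2.1.** *Let $\{\mathbf V_l\}$ be stationary and exponentially α-mixing. Let $\{\phi_a\}$ be at most $n^C$ functions satisfying*

$$|\phi_a|\le C,\qquad E|\phi_a(\mathbf V_0)|\le Ch,\qquad E|\phi_a(\mathbf V_0)\phi_{a'}(\mathbf V_l)|\le Ch^2\quad(l\ne0).$$

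*Put $\Delta_a=(nh)^{-1/2}\sum_{l=1}^n(\phi_a(\mathbf V_l)-E\phi_a(\mathbf V_0))$. Let $(G_a)$ be centred Gaussian, with*

$$|EG_aG_{a'}-h^{-1}E\phi_a(\mathbf V_0)\phi_{a'}(\mathbf V_0)|\le Cn^{-c}.$$

*Then, for every test function $\chi$ and uniformly in the constants $\mu_a$,*

$$E\chi\big(u\max_a(\Delta_a-\mu_a)\big)-E\chi\big(u\max_a(G_a-\mu_a)\big)\to0.$$

**Proof.** Let $\beta=(\log n)^3$ and $\Psi(\mathbf y)=\chi\big(u\beta^{-1}\log\sum_ae^{\beta(y_a-\mu_a)}\big)$. This differs from $\chi(u\max_a(y_a-\mu_a))$ by $o(1)$, uniformly. Let $\pi_a(\mathbf y)$ be the probability weights proportional to $e^{\beta(y_a-\mu_a)}$. Differentiation gives

$$|\partial_a\Psi|\le C\beta\pi_a,\qquad \sum_{a'}|\partial_{aa'}\Psi|\le C\beta^2\pi_a,\qquad\sum_{a',a''}|\partial_{aa'a''}\Psi|\le C\beta^3\pi_a.$$

Moreover, $\pi_a(\mathbf y+\mathbf y')\le e^{2\beta|\mathbf y'|_\infty}\pi_a(\mathbf y)$.

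Let $w=\lfloor n^{\varepsilon/20}\rfloor$. Divide time into $k_n\sim n/w^2$ long blocks of length $w^2$, separated by short blocks of length $w$. Since $nh\ge n^{\varepsilon/2}$, the leftover terms contribute $O(n^{-c})$.

Let $U_k$ be the contribution of the $k$th long block, so that $|U_k|_\infty\le Cw^2(nh)^{-1/2}=o(1/\beta)$. The covariances of the $\phi_a$ at lag $l\ge1$ are $O(\min(h^2,\alpha(l)))$. Hence $k_n\operatorname{Cov}U_k=\operatorname{Cov}G+O(n^{-c})$ entrywise.

Replace the $U_k$, starting with the last, by independent copies $U_k'$ of $k_n^{-1/2}G$. At step $k$, expand $\Psi$ about $\sum_{k'<k}U_{k'}+\sum_{k'>k}U'_{k'}$. This point depends only on earlier blocks and on independent Gaussian variables. It may therefore be treated as independent of $U_k$, both in the Taylor terms and in the bound for the remainder, at a total cost of $n^C\alpha(w)\to0$.

The first-order terms then vanish, and the second-order differences sum to $O(\beta^2n^{-c})$. Since $E|U_{ka}|\le Cw^2h(nh)^{-1/2}$ and $\sum\pi_a=1$, the remainders sum to

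$$O\big(\beta^3w^4(nh)^{-1/2}+\beta^3k_n^{-1/2}(\log n)^{3/2}\big)=o(1).$$

The same argument with $G=0$, applied to $\pm\phi_a$, shows that the short blocks contribute $o_P(1/u)$ uniformly in $a$. □

Let $\Phi$ be the standard normal distribution function, and put

$$\psi(t)=1-\Phi(t)-1_{\{t\le0\}},\qquad \varrho(t)=\kappa^{-1}\int\psi(x)\psi(x+t)\,dx.$$

Integration by parts gives $\int\psi^2=\kappa$. Since $\psi$ is smooth apart from one unit jump, $\varrho(t)=1-|t|/(2\kappa)+O(t^2)$. Also $|\varrho(t)|<1$ for $t\ne0$, and $|\varrho(t)|\le Ce^{-ct^2}$.

**Lemma 2.2.** *Let $P_T(w)$ be the probability that a centred stationary Gaussian process with covariance $\varrho$ exceeds $w$ on $[0,T]$. Put $\mu(w)=w\Phi'(w)/(2\kappa)$. Then $P_T(w)\le C(1+T)\mu(w)$ for $w\ge1$. If $T,w\to\infty$ and $T\mu(w)\to0$, then $P_T(w)\sim T\mu(w)$.*

**Proof.** By the theorems of Pickands (see Leadbetter et al., 1983, Chapter 12), as $w\to\infty$,

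$$P_1(w)\sim\mu(w),\qquad P_{t/\mu(w)}(w)\to1-e^{-t}\quad(t>0).\tag{2.2}$$

The upper bounds follow from the first relation and subadditivity in $T$. For the lower bound, cover $[0,t/\mu(w)]$ by intervals of length $T$. This gives $\liminf P_T(w)/(T\mu(w))\ge(1-e^{-t})/t$, and we let $t\to0$. □

We now construct the approximating Gaussian field. Fix $0<\eta<1/4$, and put $N=\lfloor h^{-\eta}\rfloor$, $\ell=1/N$ and $a_i=(i-\frac12)\ell$. Split the $i$th interval of length $\ell$ into a *core* $[(i-1)\ell,i\ell-\ell^2]$ and a *gap* $[i\ell-\ell^2,i\ell]$. For $\mathbf i\in\{1,\dots,N\}^d$, let $\mathbf a_{\mathbf i}=(a_{i_1},\dots,a_{i_d})$.

For points with $x_j=x'_k=a$, define $\Lambda_{jk}(\mathbf x,\mathbf x')$ as follows. If $j=k$, it is $\partial_jF(\mathbf x\wedge\mathbf x')$. If $j\ne k$, it is $0$ under (A2)(a), while under (A2)(b) it is

$$f_Y(a)P\big(A_j(\mathbf x)\cap A_k(\mathbf x')\mid Y_0=a\big),\qquad A_j(\mathbf x)=\{Y_{l-j}\le x_l\text{ for }1\le l\le d,\ l\ne j\}.$$

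Here $f_Y$ is the density of $Y_0$. Under (b), this formula holds for $j=k$ too. In both cases $\Lambda$ is a Gram kernel, so there are centred Gaussian processes $Z_{j,\mathbf i}$ with

$$EZ_{j,\mathbf i}(x)Z_{k,\mathbf i'}(x')=1_{\{i_j=i'_k\}}\,\kappa s(a_{i_j})\,\Lambda_{jk}(\mathbf a_{\mathbf i},\mathbf a_{\mathbf i'})\,\varrho\Big(\frac{x-x'}{hs(a_{i_j})}\Big).\tag{2.3}$$

Let $M_j^\pm(\mathbf i)$ be the maximum of $\pm Z_{j,\mathbf i}$ over the $i_j$th core, and put

$$M=\max_\pm\max_{\mathbf i}\sum_jM_j^\pm(\mathbf i).$$

We call $\{Z_{j,\mathbf i}:i_j=i\}$ the *row* $(j,i)$. Collections of rows with different $i$ are independent. Within a row, the processes are rectangular partial sums of independent symmetric processes, because $\partial_jF$ is the distribution function of a measure in the remaining coordinates. Lévy's reflection inequality, applied once in each of those coordinates, gives

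$$P\Big(\max_{\mathbf i'\le\mathbf i,\ i'_j=i_j}M_j^\pm(\mathbf i')>w\Big)\le2^{d-1}P\big(M_j^\pm(\mathbf i)>w\big).\tag{2.4}$$

The same inequality holds for maxima over any other interval.

**Lemma 2.3.** *Let $\hat\sigma_j(\mathbf i)$ be the maximum of $\sigma_j$ over $|\mathbf x-\mathbf a_{\mathbf i}|_\infty\le2u^{-2}$. With probability tending to one,*

$$M_j^\pm(\mathbf i)\le(u+2du^{-1}\log u)\,\hat\sigma_j(\mathbf i)\quad\text{for all }j,\mathbf i,$$

*and the corresponding maxima over gaps are at most $(1-\eta/2)^{1/2}u\,\hat\sigma_j(\mathbf i)$.*

**Proof.** In each row, group the points $\mathbf a_{\mathbf i}$ into $O(u^{2d-2})$ boxes of side $u^{-2}$. Apply (2.4) and Lemma 2.2 at the upper corner of each box. Since $\sum_i\ell/s(a_i)\le C$, the two failure probabilities are $O(u^{-1})$ and $O(u^{2d}\ell h^{-\eta/2})$. □

**Lemma 2.4.** *There are random variables $D^\circ,D'$ such that*

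$$D_{n,m}=\max(D^\circ,D')+O(n^{1/2}m^{-3/4}+n^{-c}),\qquad P\big(D'\le(S^*-c)u\big)\to1,$$

*and $E\chi(u(D^\circ-\mu_n))-E\chi(u(M-\mu_n))\to0$ for all test functions $\chi$ and all sequences $\mu_n$.*

**Proof.** Let $g_x(t)=\sum_{k\ge mt}b_k(m,x)$, $\psi_x(t)=g_x(t)-1_{\{t\le x\}}$ and

$$\phi_{j,\mathbf x}(\mathbf t)=\psi_{x_j}(t_j)\prod_{k<j}g_{x_k}(t_k)\prod_{k>j}1_{\{t_k\le x_k\}}.$$

By telescoping, $(\tilde F_{n,m}-F_n)(\mathbf x)=n^{-1}\sum_l\sum_j\phi_{j,\mathbf x}(\mathbf X_l)$. Its expectation is $O(1/m)$ uniformly, because $F$ has a Lipschitz gradient.

Both estimators are monotone, and the partial derivatives of $\tilde F_{n,m}$ are at most $m$. Restricting $\mathbf x$ to the grid of mesh $n^{-4}$ therefore changes $D_{n,m}$ by $O(1/n)$.

Under (A2)(b), replace $\mathbf X_l$ by $\mathbf X_{l-j}$ in the $j$th sum. This changes $D_{n,m}$ by $O((nh)^{-1/2})$, and each $\psi_{x_j}$ is then evaluated at $Y_l$. In that case take $\mathbf V_l=(Y_{l-d+1},\dots,Y_{l+d-1})$, and otherwise take $\mathbf V_l=\mathbf X_l$. Let $\Delta_j(\mathbf x)$ be the centred $j$th sum divided by $(nh)^{1/2}$. Since $\int|\psi_x|\le h$, (A2) gives the moment conditions of Lemma 2.1.

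The mean central limit theorem (Goldstein, 2010) bounds the $L^1$ distance between the standardized binomial distribution function and $\Phi$ by $h/s(x)$. Thus, for $|x-a_i|\le\ell$,

$$\int_{\mathbb R}\Big|\psi_x(t)-\psi\Big(\frac{t-x}{hs(a_i)}\Big)\Big|\,dt\le h^2+h|s(x)-s(a_i)|\le Ch\sqrt\ell.\tag{2.5}$$

As $\psi_x$ vanishes off $[0,1]$, this also bounds the mass of the approximating function outside $[0,1]$. Each other factor of $\phi_{j,\mathbf x}$ is within $O(\ell)$ of $1_{\{t_k\le a_{i_k}\}}$ in $L^1$, where $\mathbf i$ indexes the box containing $\mathbf x$.

Make these replacements and use the Lipschitz continuity of the densities. With the time shift understood under (b), we obtain

$$h^{-1}E\phi_{j,\mathbf x}\phi_{k,\mathbf x'}=EZ_{j,\mathbf i}(x_j)Z_{k,\mathbf i'}(x'_k)+O(\sqrt\ell),\tag{2.6}$$

whenever $x_j$ and $x'_k$ both lie in cores or both lie in gaps. When the covariance on the right is zero by definition, there are two cases. For $j\ne k$ under (a), the left side is $O(h)$. Otherwise $i_j\ne i'_k$, and then $|x_j-x'_k|\ge\ell^2\ge h^{1/2}$, so the overlap of the kernels is negligible.

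Let $D^\circ$ be the maximum of $|\sum_j\Delta_j(\mathbf x)|$ over grid points with all coordinates in cores. Let $D'$ be the maximum over the remaining grid points. Lemma 2.1 and (2.6) compare $D^\circ$ with the grid version of $M$. That version differs from $M$ by $O_P(1/n)$, since $E(Z_{j,\mathbf i}(x)-Z_{j,\mathbf i}(x'))^2\le Cn|x-x'|$.

Finally, apply Lemmas 2.1 and 2.3 to each $\Delta_j$, separately for $x_j$ in cores and in gaps. They give

$$D'/u\le\max_j\max_\Omega\big\{S-(1-\sqrt{1-\eta/2})\,\sigma_j\big\}+o_P(1).$$

This maximum is less than $S^*$, because every $\sigma_j$ is positive at the maximizers of $S$. □

**Proof of Theorem 2.1.** Lemma 2.3 gives $M/u\le S^*+o_P(1)$. Now choose $\mathbf i$ so that $\mathbf a_{\mathbf i}$ tends to a maximizer of $S$. Since $2\log(\ell/h)\sim(1-\eta)u^2$, (2.2) gives $u^{-1}\sum_jM_j^+(\mathbf i)\to(1-\eta)^{1/2}S^*$ in probability. Lemma 2.4 transfers both bounds to $D_{n,m}$, and $\eta$ can be arbitrarily small. □

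**Remark 2.1.** The convergence is in probability, and we do not claim an almost sure version. It already excludes every almost sure bound of smaller order. Under (A1) and (A2), it thus confirms the suggestion in Remark 2.1 of Babu and Chaubey (2006). It also covers the choice $m=n$.

## 3. Asymptotic distribution of $\|\tilde F_{n,m}-F_n\|$

This section requires one more condition.

**(A3)** $S$ has a unique maximizer $\mathbf x^*$ and is twice continuously differentiable near it. Its Hessian there is $-Q$, with $Q$ positive definite.

Put

$$\bar\sigma=\max_j\sigma_j(\mathbf x^*),\qquad\theta_j=\sigma_j(\mathbf x^*)/\bar\sigma,\qquad J=\{j:\theta_j=1\},\qquad r=|J|,$$

and let $L$ be the complement of $J$. For $j\ne k$, let $\gamma_{jk}=\partial_k\partial_jF(\mathbf x^*)/\partial_jF(\mathbf x^*)>0$. Let $\mathcal P_j$ be the law of the process

$$W(\mathbf t)=\sum_{k\ne j}\big(\sqrt{\gamma_{jk}}\,B_k(t_k)-\gamma_{jk}t_k/2\big),\qquad\mathbf t\in[0,T]^d,$$

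where the $B_k$ are independent standard Brownian motions.

For each $j\in J$, take a process $W_j$ with law $\mathcal P_j$. For each $k\in L$, take a Poisson process of points $(t_k,z_k,W_k)$ with intensity $dt\,e^{-z}dz\,d\mathcal P_k$, where $t\in[0,T]$ and $z\in\mathbb R$. Let all these be independent, and define

$$H(T)=E\sup\exp\Big\{\sum_{j\in J}W_j(\mathbf t)+\sum_{k\in L}\theta_k\big(z_k+W_k(\mathbf t)\big)\Big\}.\tag{3.1}$$

The supremum is over all choices of one point from each Poisson process, with $t_j=0$ for $j\in J$. Point processes of this kind go back to Brown and Resnick (1977); Kabluchko (2009) obtained them from maxima of space-time Gaussian processes.

**Theorem 3.1.** *Assume (A1)–(A3). Let $m\le n^{2-\varepsilon}$ for some $\varepsilon>0$, and let $m^{3/2}/(n\log n)\to\infty$. Then $H=\lim_{T\to\infty}T^{r-d}H(T)$ exists in $(0,\infty)$, and*

$$\frac{\sqrt{\log m}}{\bar\sigma}\Big(D_{n,m}-S^*\sqrt{\log m}\Big)-\frac12\sum_{j=1}^d(1-\theta_j)\log\log m-(r-1)\log\log\log m\tag{3.2}$$

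*converges in law to the distribution function $\exp(-Ke^{-z})$. Here, with $c_0=4-2\sqrt2$,*

$$K=2H\,\frac{(d/2)^{r-1}}{(r-1)!}\,\frac{(2\pi\bar\sigma)^{d/2}}{\sqrt{\det Q}}\,\prod_{j=1}^d\big(c_0s(x_j^*)\big)^{-\theta_j}.\tag{3.3}$$

We first normalize the maxima of Section 2, with $\eta$ fixed. Put $\delta=\ell u^2$ and

$$\xi_j^\pm(\mathbf i)=\frac{u}{\sigma_j(\mathbf x^*)}\big(M_j^\pm(\mathbf i)-u\sigma_j(\mathbf a_{\mathbf i})\big)+\log\big(c_0s(x_j^*)u\big),\qquad q_{\mathbf i}=\frac{u^2}{\bar\sigma}\big(S^*-S(\mathbf a_{\mathbf i})\big).$$

If $\Xi^\pm=\max_{\mathbf i}\{\sum_j\theta_j\xi_j^\pm(\mathbf i)-q_{\mathbf i}\}$, then

$$\max(\Xi^+,\Xi^-)=\frac u{\bar\sigma}(M-uS^*)+\sum_j\theta_j\log\big(c_0s(x_j^*)u\big).\tag{3.4}$$

Let $\mathcal W$ be any box of indices that contains every $\mathbf i$ with $|\mathbf a_{\mathbf i}-\mathbf x^*|_\infty\le u^{-1}\log u$, and none at more than twice that distance. On $\mathcal W$ we have $\sigma_j(\mathbf a_{\mathbf i})=\sigma_j(\mathbf x^*)+O(u^{-1}\log u)$. Since $c_0=2\kappa\sqrt{2\pi}$, Lemma 2.2 gives, uniformly on $\mathcal W$,

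$$P(\xi_j^\pm(\mathbf i)>z)\sim\delta e^{-z}\quad(|z|\le2\sqrt u),\qquad P(\xi_j^\pm(\mathbf i)>-z)\le C\delta e^{2z}\quad(z\ge0).\tag{3.5}$$

The second bound is trivial when $z\ge u^2/2$.

**Lemma 3.1.** *Define $\Xi$ like $\Xi^+$, but with $\mathbf i$ restricted to $\mathcal W$ and with all rows made independent. Then, uniformly in $v\ge0$,*

$$P(\max(\Xi^+,\Xi^-)\le v)=P(\Xi\le v)^2+o(1).$$

**Proof.** On the event of Lemma 2.3, $\xi_j^\pm\le C\log u$ in a fixed neighbourhood of $\mathbf x^*$, and $\xi_j^\pm\le o(u^2)$ everywhere. By (A3), $q_{\mathbf i}\ge cu^2|\mathbf a_{\mathbf i}-\mathbf x^*|^2$. Hence indices outside $\mathcal W$ can be discarded. On the same event, replacing each $\xi_j^\pm$ by $\max(\xi_j^\pm,-\sqrt u)$ does not affect whether $v$ is exceeded.

For each $i$, the truncated variables form at most $2d$ arrays, one for each sign and each row $(j,i)$. Call an array *active* if some entry exceeds $-\sqrt u$. We show that two given arrays are both active with probability $o(\ell)$.

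If both are active, both standardized fields $\pm Z_{j,\mathbf i}/\sigma_j(\mathbf a_{\mathbf i})$ exceed $u-1$ somewhere. Cut the core into $O(\ell/h)$ pieces of length at most $h$. By (2.4), the supremum of either field over one piece and over its row in $\mathcal W$ has mean $O(1)$. Suppose that all cross-correlations on a pair of pieces are at most $\rho\ge0$. Borell's inequality for the sum of the two fields bounds the probability for that pair by

$$\exp\{-(2u-C)^2/(4+4\rho)\}=h^{2/(1+\rho)+o(1)}.$$

We can always take $\rho=\rho_0$ for a fixed $\rho_0<1$. For opposite signs in the same row, this holds because $\min\varrho>-1$. For $j<k$ under (A2)(a), the correlations vanish. Under (A2)(b), the event $A_j$ restricts $Y_{d-j}$ while $A_k$ does not. So $P(A_k\setminus A_j\mid Y_0=a)\ge c$ near $\mathbf x^*$, which again keeps the correlations away from $\pm1$.

For pieces more than $uh$ apart we can take $\rho=o(1)$. The total probability is therefore at most

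$$Cu\,\ell\,h^{2/(1+\rho_0)-1+o(1)}+\ell^2h^{o(1)}=o(\ell).$$

The same bound holds for independent copies of the arrays.

An inactive array has only one possible value. So, up to $o(\ell)$ in total variation, the joint law of the arrays is determined by their marginals and equals the product law. Summing over the $1/\ell$ independent values of $i$ completes the proof. □

From now on all rows are independent, and we drop the sign $+$. Fix $z\in\mathbb R$ and put

$$v=\tfrac d2\log\log m+(r-1)\log\log\log m+z,\qquad y_{\mathbf i}=v+q_{\mathbf i},\qquad p(y)=\frac{y^{r-1}e^{-y}}{(r-1)!}.$$

By (A3), uniformly on $\mathcal W$,

$$y_{\mathbf i}=O(\log^2u),\qquad|y_{\mathbf i}-y_{\mathbf i'}|=o(\delta|\mathbf i-\mathbf i'|).\tag{3.6}$$

Laplace's method gives

$$\sum_{\mathbf i\in\mathcal W}\delta^dp(y_{\mathbf i})\to\lambda:=\frac{(d/2)^{r-1}}{(r-1)!}\frac{(2\pi\bar\sigma)^{d/2}}{\sqrt{\det Q}}\,e^{-z}.\tag{3.7}$$

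Fix $R,T\ge1$. A *$T$-cell* is a cube $\mathcal C$ of indices with $\lfloor T/\delta\rfloor$ indices on each side. Choose $\mathcal W$ to be tiled by such cells, and let $y_{\mathcal C}=\min_{\mathcal C}y_{\mathbf i}$. With $\omega=\frac12\log v$, define

$$E_{\mathbf i}=\Big\{\sum_j\theta_j\xi_j(\mathbf i)>y_{\mathbf i};\ \ \xi_j(\mathbf i)>\omega\ (j\in J);\ \ -R<\xi_k(\mathbf i)\le R\ (k\in L)\Big\},$$

and let $E_{\mathcal C}=\bigcup_{\mathbf i\in\mathcal C}E_{\mathbf i}$.

**Lemma 3.2.** *The probability that $\sum_j\theta_j\xi_j(\mathbf i)>y_{\mathbf i}$ for some $\mathbf i\in\mathcal C$ is at most $CT^dp(y_{\mathcal C})$. The probability that this occurs at an index where $E_{\mathbf i}$ fails is at most $C(e^{-cR}+v^{-1/2})T^dp(y_{\mathcal C})$. These bounds hold for large $n$, with $c,C$ independent of $R$ and $T$.*

**Proof.** By covering, it suffices to take $T=1$. Write $y=y_{\mathcal C}$. Across the cell, $u^2\sigma_j$ varies by $O(1)$. So (2.4) and (3.5), summed over at most $1/\delta$ rows, give

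$$P\big(\max_{\mathcal C}\xi_j>t\big)\le Ce^{-t}\qquad(0\le t\le\sqrt u).$$

Since $y=O(\log^2u)$, we may replace these maxima by their positive parts, truncated at $\sqrt u$. They are then stochastically dominated by $C+e_j$, with independent standard exponential variables $e_j$.

For every real $t$, we have $P(\sum_Je_j>t)\le C(1+t_+)^{r-1}e^{-t}$. Conditioning on the other variables bounds the first probability by $Cp(y)\prod_LEe^{\theta_ke_k}\le Cp(y)$.

The event $E_{\mathbf i}$ can fail in three ways.

- If $\xi_k>R$ for some $k\in L$, the same computation gains a factor $Ce^{-(1-\theta_k)R}$.
- If $\xi_k\le-R$, the other coordinates must reach $y+\theta_kR$. This gains a factor $Ce^{-\theta_kR}$.
- If $\xi_j\le\omega$ for some $j\in J$, the other coordinates must reach $y-\omega$, and only $r-1$ of their weights equal one. This has probability at most $Ce^\omega p(y)/y\le Cv^{-1/2}p(y)$.

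The last estimate also holds for $r=1$, since the remaining sum then has an exponential moment of order greater than one. □

**Lemma 3.3.** *For $\mathbf i,\mathbf i'\in\mathcal W$, let $\mathcal A=\{j:i_j=i'_j\}$. Then*

$$P(E_{\mathbf i}\cap E_{\mathbf i'})\le C_R\,\delta^{2d-|\mathcal A|}p(y_{\mathbf i})\exp\Big\{\frac{y_{\mathbf i}-y_{\mathbf i'}}2-\omega|J\setminus\mathcal A|-c|\mathcal A|\,\delta|\mathbf i-\mathbf i'|\Big\}.$$

*In particular, $P(E_{\mathbf i})\le C_R\delta^dp(y_{\mathbf i})$.*

**Proof.** Let $A=\{\xi_j(\mathbf i)>t\}$ and $A'=\{\xi_j(\mathbf i')>t'\}$, where $|t|,|t'|\le\sqrt u$.

Suppose first that $j\in\mathcal A$. By (2.3), the standardized processes $Z_{j,\mathbf i}$ and $Z_{j,\mathbf i'}$ are $\rho$-correlated copies of one Gaussian process, where

$$\rho=\frac{\partial_jF(\mathbf a_{\mathbf i}\wedge\mathbf a_{\mathbf i'})}{\sqrt{\partial_jF(\mathbf a_{\mathbf i})\,\partial_jF(\mathbf a_{\mathbf i'})}}\le1-cu^{-2}\delta|\mathbf i-\mathbf i'|.$$

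For such copies, the hypercontractive inequality of Nelson (1973) gives

$$P(A\cap A')\le(P(A)P(A'))^{1/(1+\rho)}.$$

Now $1/(1+\rho)\ge\frac12+\frac14(1-\rho)$, and $P(A)P(A')\le\delta\le e^{-cu^2}$. Hence $P(A\cap A')\le C\delta e^{-(t+t')/2-c\delta|\mathbf i-\mathbf i'|}$. Taking the geometric mean with the bound $C\delta e^{-\max(t,t')}$ gives

$$P(A\cap A')\le C\delta\,e^{-c\delta|\mathbf i-\mathbf i'|}\,e^{-(t+t')/2-|t-t'|/4}.\tag{3.8}$$

If $j\notin\mathcal A$, the events are independent, so $P(A\cap A')\le C\delta^2e^{-t-t'}$. When $t,t'\ge\omega-1$, this implies

$$P(A\cap A')\le C\delta^2e^{-\omega}\,e^{-(t+t')/2-|t-t'|/4}.\tag{3.9}$$

On $E_{\mathbf i}$ we have $\sum_J\xi_j(\mathbf i)>y_{\mathbf i}-dR$. So there are integers $t_j\ge\lfloor\omega\rfloor$, $j\in J$, with $\xi_j(\mathbf i)>t_j$ and $\sum_Jt_j=\lfloor y_{\mathbf i}-dR\rfloor-d$. There are $O(y_{\mathbf i}^{r-1})$ such vectors. Cover $E_{\mathbf i'}$ in the same way by vectors $(t'_j)$, and use the threshold $-R$ for the coordinates in $L$.

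Multiply the bounds for the $d$ independent coordinates. The sum of $\prod_Je^{-|t_j-t'_j|/4}$ over $(t'_j)$ is bounded, and summing over $(t_j)$ gives the result. □

Let $H_R(T)$ be (3.1) with the supremum restricted by $-R<z_k+W_k(\mathbf t)\le R$ for all $k\in L$. An empty supremum is taken to be zero.

**Lemma 3.4.** *For fixed $R$ and $T$, uniformly over the cells,*

$$P(E_{\mathcal C})=\big(T^rH_R(T)+o(1)\big)\,p(y_{\mathcal C}).$$

**Proof.** Write $y=y_{\mathcal C}$. Constants in this proof may depend on $R$ and $T$. Partition $\mathcal C$ into $\lfloor T/\delta\rfloor^r$ *fibres*, on each of which $(i_j)_{j\in J}$ is constant. By Lemma 3.3 and (3.6), pairs of indices in different fibres have total joint probability $O(e^{-\omega}p(y))$. By Bonferroni's inequality, it suffices to prove that, uniformly over fibres $\mathcal F$,

$$P\Big(\bigcup_{\mathbf i\in\mathcal F}E_{\mathbf i}\Big)=\big(H_R(T)+o(1)\big)\,\delta^rp(y).\tag{3.10}$$

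*Step 1: fixing the location of each maximum.* In the row $(j,i)$, let $\mathbf i^0$ be the least index belonging to $\mathcal C$. Let $\hat x$ be the leftmost maximizer of $Z_{j,\mathbf i^0}$ on the core. For $\mathbf i\in\mathcal C$ in this row, put

$$W_j^{(n)}(\mathbf i)=\frac u{\sigma_j(\mathbf x^*)}\Big\{Z_{j,\mathbf i}(\hat x)-Z_{j,\mathbf i^0}(\hat x)-u\big(\sigma_j(\mathbf a_{\mathbf i})-\sigma_j(\mathbf a_{\mathbf i^0})\big)\Big\}.$$

Write $\xi_j^0=\xi_j(\mathbf i^0)$ and $\xi'_j(\mathbf i)=\xi_j^0+W_j^{(n)}(\mathbf i)$. Then $\xi'_j(\mathbf i)\le\xi_j(\mathbf i)$.

By (2.3), the processes $Z_{j,\mathbf i}-Z_{j,\mathbf i^0}$ are jointly stationary and independent of $Z_{j,\mathbf i^0}$. So $W_j^{(n)}$ is Gaussian and independent of $\xi_j^0$. Let $\mathbf t$ be $\delta$ times the displacement of $\mathbf i$ from the lower corner of $\mathcal C$. The mean and covariance of $W_j^{(n)}$ are, respectively,

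$$-\tfrac12\sum_{k\ne j}\gamma_{jk}t_k+o(1)\qquad\text{and}\qquad\sum_{k\ne j}\gamma_{jk}\min(t_k,t'_k)+o(1).$$

Its increments have variance at most $C|\mathbf t-\mathbf t'|$. Consequently, after interpolation, it converges weakly to $\mathcal P_j$. Each exponential moment of its supremum norm is bounded, and $E\exp W_j^{(n)}(\mathbf i)\to1$.

Conditioning on $W_j^{(n)}$ and using (3.5) gives $P(\xi'_j(\mathbf i)>t)\ge(1-o(1))\delta e^{-t}$ for $|t|\le\sqrt u$. Since $\xi'_j\le\xi_j$, both variables have tail $(1+o(1))\delta e^{-t}$ in this range.

The event $E_{\mathbf i}$ says that the vector $(\xi_j(\mathbf i))_j$ lies in $U_1\setminus U_2$, where

$$U_1=\Big\{\mathbf z:\sum_j\theta_jz_j>y_{\mathbf i},\ z_j>\omega\ (j\in J),\ z_k>-R\ (k\in L)\Big\},\qquad U_2=U_1\cap\Big\{\max_Lz_k>R\Big\}.$$

Both sets are increasing. Each non-empty section in one coordinate is a half-line with endpoint in $[-R,\sqrt u]$. Integrating one coordinate at a time shows that, for $U=U_1$ and $U=U_2$, both $P(\xi\in U)$ and $P(\xi'\in U)$ equal

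$$(1+o(1))\,\delta^d\int_Ue^{-\sum z_j}\,d\mathbf z=O(\delta^dp(y)).\tag{3.11}$$

Let $E'_{\mathbf i}$ be $E_{\mathbf i}$ with $\xi'$ in place of $\xi$. Since $\{\xi'\in U\}\subset\{\xi\in U\}$, (3.11) gives $P(E_{\mathbf i}\triangle E'_{\mathbf i})=o(\delta^dp(y))$. A fibre has $O(\delta^{r-d})$ elements, so we may use $E'_{\mathbf i}$ in (3.10).

*Step 2: integrating the coordinates in $J$.* Let $\bar W=\max_{j\in J}\max_{\mathcal F}|W_j^{(n)}|$. Let $\Theta$ be the maximum of

$$\sum_JW_j^{(n)}(\mathbf i)+\sum_L\theta_k\xi'_k(\mathbf i)+y-y_{\mathbf i}$$

over those $\mathbf i\in\mathcal F$ with $-R<\xi'_k(\mathbf i)\le R$ for all $k\in L$. Either $\Theta=-\infty$ or $|\Theta|\le d(\bar W+R)+1$. The pair $(\bar W,\Theta)$ is independent of $(\xi_j^0)_{j\in J}$, and $\bigcup_{\mathcal F}E'_{\mathbf i}$ lies between the two events

$$\Big\{\sum_J\xi_j^0>y-\Theta,\ \min_J\xi_j^0>\omega\pm\bar W\Big\}.$$

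For $y'\ge r\omega'$, the integral of $e^{-\sum z_j}$ over $\{\mathbf z\in\mathbb R^r:\sum z_j>y',\ \min z_j>\omega'\}$ is

$$e^{-y'}\sum_{k<r}(y'-r\omega')^k/k!.$$

Since $\omega=o(y)$, both events have conditional probability $(1+o(1))\delta^rp(y)e^\Theta$ when $\bar W$ is bounded.

In all cases the conditional probabilities are at most $C\delta^rp(y)e^{C\bar W}$. For $\bar W\le\sqrt u/(4d)$, this follows from the same integral. For larger $\bar W$, it follows from the second part of (3.5), because then $1/p(y)\le e^{\bar W}$. Hence the left side of (3.10) is $(Ee^\Theta+o(1))\delta^rp(y)$.

*Step 3: the limit of $Ee^\Theta$.* Take any sequence of fibres. Passing to a subsequence, assume that their coordinates $t_j$, $j\in J$, converge. Fix $k\in L$ and $R'>R$. By (3.5) and the independence of the rows, the points $(t_k,\xi_k^0,W_k^{(n)})$ with $\xi_k^0>-R'$ converge to the Poisson process in (3.1), restricted to $z_k>-R'$.

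The expected number of other rows in which $\xi'_k$ exceeds $-R$ is at most

$$C\sup_{\text{rows}}E\big[e^{2\|W_k^{(n)}\|};\ \|W_k^{(n)}\|>R'-R\big].$$

This tends to zero as $R'\to\infty$, uniformly in $n$. In the limit, the boundary values $\pm R$ are almost surely not attained. The variables $e^\Theta$ are uniformly integrable. Thus $Ee^\Theta$ converges to the restricted form of (3.1), evaluated at the limiting values of $t_j$, $j\in J$.

This expectation does not depend on those values. In the processes $W_j$, $j\in J$, the Brownian terms evaluated at them give independent factors of mean one. In the Poisson processes, they shift each mark $z_k$ by an independent variable whose exponential has mean one, and this preserves the intensity $e^{-z}dz$. So the limit is $H_R(T)$. □

**Proof of Theorem 3.1.** Lemmas 3.2 and 3.4 give $H_R(T)\le CT^{d-r}$. For $R'>R$ they also give $H_{R'}(T)-H_R(T)\le Ce^{-cR}T^{d-r}$. By monotone convergence,

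$$H(T)\le CT^{d-r},\qquad0\le H(T)-H_R(T)\le Ce^{-cR}T^{d-r}.\tag{3.12}$$

Call two cells neighbours if they have the same projection on some axis. Each $E_{\mathcal C}$ is independent of the family of events belonging to its non-neighbours. Theorem 1 of Arratia et al. (1989) then gives

$$\Big|P(\text{no }E_{\mathcal C}\text{ occurs})-\exp\Big\{-\sum_{\mathcal C}P(E_{\mathcal C})\Big\}\Big|\le b_1+b_2.$$

Here $b_1$ is the sum of $P(E_{\mathcal C})P(E_{\mathcal C'})$ over pairs of neighbours, and $b_2$ is the sum of $P(E_{\mathcal C}\cap E_{\mathcal C'})$ over pairs of distinct neighbours. By Lemma 3.4 and (3.7), $\sum P(E_{\mathcal C})\to\lambda T^{r-d}H_R(T)$.

A cell has $O((u\log u)^{d-1})$ neighbours, and $p(y_{\mathbf i})=O(u^{-d})$. Hence $b_1\to0$. For the same reason, pairs of indices with $\mathcal A=\emptyset$, whose events are independent, contribute $o(1)$ to $b_2$.

By Lemma 3.3 and (3.6), the other pairs contribute at most

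$$C_R\sum_{\mathbf i}\delta^dp(y_{\mathbf i})\,e^{-c\delta\operatorname{dist}(\mathbf i)}\le C_R/T,$$

where $\operatorname{dist}(\mathbf i)$ is the distance from $\mathbf i$ to the complement of its cell. Together with Lemma 3.2 and (3.12), this gives

$$\limsup_n\big|P(\Xi\le v)-\exp\{-\lambda T^{r-d}H(T)\}\big|\le Ce^{-cR}+C_R/T.$$

By Lemma 3.1, the choice of $\mathcal W$ affects $P(\Xi\le v)$ only by $o(1)$. Letting $T\to\infty$ and then $R\to\infty$ therefore shows that the finite limit $H$ exists, and that $P(\Xi\le v)\to e^{-\lambda H}$.

To see that $H>0$, take $R=1$ and count the events $E_{\mathbf i}$ that occur. The mean of this count is bounded away from zero by (3.11) and (3.7). Its second moment is bounded by Lemma 3.3, together with independence when $\mathcal A=\emptyset$. So $\liminf P(\Xi>v)>0$, and hence $H>0$.

Lemma 3.1 now gives $P(\max(\Xi^+,\Xi^-)\le v)\to e^{-2\lambda H}$. By (3.4) and (3.7), this is the asserted limit with $M$ in place of $D_{n,m}$. Since $un^{1/2}m^{-3/4}\to0$, Lemma 2.4 completes the proof. □

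The next theorem evaluates $H$ whenever at most one $\theta_j$ is less than one. In particular, it does so whenever $d=2$.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, $H=1$ if $r=d$. If $L=\{k\}$, put $\theta=\theta_k$ and $\gamma=\sum_{j\ne k}\gamma_{jk}$. Then*

$$H=\Big(\frac\gamma2\Big)^{1-\theta}\theta^{2\theta}\,\frac{\Gamma(1-\theta)}{\Gamma(1+\theta)}.\tag{3.13}$$

**Proof.** The first statement is immediate from (3.1). In the second case, the exponent in (3.1) is $V(t_k)+\theta z_k$, where $V(t)=\sqrt\gamma B(t)-\gamma t/2$. Put $I_T=\int_0^Te^{V(t)/\theta}dt$. Given $V$, the supremum has distribution function $\exp(-I_Tx^{-1/\theta})$. Therefore $H(T)=\Gamma(1-\theta)EI_T^\theta$.

We use a change of measure, as in Dieker and Yakir (2014). Write $I_T^\theta=\int_0^Te^{V(t)/\theta}I_T^{\theta-1}dt$, and tilt the law by $e^{V(t)}$. Under the new law, $V(t+x)-V(t)$ is distributed as $\tilde V(x)=\sqrt\gamma B(x)-\gamma|x|/2$, with $B$ two-sided. Thus

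$$\frac{EI_T^\theta}T=\frac1T\int_0^TE\Big(\int_{-t}^{T-t}e^{\tilde V(x)/\theta}dx\Big)^{\theta-1}dt\longrightarrow E\Big(\int_{\mathbb R}e^{\tilde V(x)/\theta}dx\Big)^{\theta-1}.$$

Dominated convergence applies because the integral over $[0,1]$ has all negative moments.

The identity of Dufresne (1990) states that, for $a,b>0$, the integral $\int_0^\infty e^{aB(x)-bx}dx$ has the law of $2/(a^2G)$, where $G$ is a standard gamma variable of shape $2b/a^2$. Our integral over $\mathbb R$ therefore has the law of $(2\theta^2/\gamma)(1/G+1/G')$, with $G,G'$ independent of shape $\theta$. Finally,

$$E\Big(\frac{GG'}{G+G'}\Big)^{1-\theta}=\frac1{\Gamma(\theta)^2}\int_0^\infty\!\!\int_0^\infty(x+y)^{\theta-1}e^{-x-y}\,dx\,dy=\frac{\theta^2}{\Gamma(1+\theta)}.$$

Multiplying by $\Gamma(1-\theta)(\gamma/(2\theta^2))^{1-\theta}$ gives (3.13). □

**Remark 3.1.** As $\theta\to0$, (3.13) tends to $\gamma/2$, the Pickands constant of $V$. At $\theta=1$ it has a simple pole, and there the centring acquires a further $\log\log\log m$. For $r\le d-2$, we have no closed form for $H$.

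**Remark 3.2.** If $F$ is symmetric in its arguments, (A3) places $\mathbf x^*$ on the diagonal, so $r=d$. The $\log\log m$ term in (3.2) then vanishes, and only the triple logarithm remains. Under (A1)–(A3), this always happens for consecutive pairs from a time-reversible series.

**Corollary 1.** *Let $F$ be uniform on $[0,1]^2$, assume (A1) and (A2), and let $m$ be as in Theorem 3.1. With $\bar\sigma=(3\sqrt3\,\kappa)^{1/2}/4\approx0.2755$,*

$$P\Big(\frac{\sqrt{\log m}}{\bar\sigma}D_{n,m}-2\log m-\log\log\log m\le z\Big)\to\exp\Big\{-\frac{\pi\sqrt6\,(3+2\sqrt2)}4\,e^{-z}\Big\}.$$

**Proof.** Here $\sigma_1(x,y)=\sigma_2(y,x)=\kappa^{1/2}x^{1/4}(1-x)^{1/4}y^{1/2}$. Both functions are multiples of weighted geometric means, so $S$ is concave. Its gradient vanishes at $(3/4,3/4)$, where $\sigma_1=\sigma_2=\bar\sigma$ and

$$Q=\frac{8\bar\sigma}9\begin{pmatrix}5&1\\1&5\end{pmatrix}.$$

Thus (A3) holds with $r=2$ and $H=1$. Substituting $\sqrt{\det Q}=16\sqrt6\,\bar\sigma/9$ and $s(3/4)^2=3/16$ in (3.3) gives the constant. □
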